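\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{When are $U$-statistics sufficient for a Poisson bipartite network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of a $2\times2$ submatrix identifies the Poisson bipartite expected degree distribution (BEDD) model. We ask how much of an \emph{observed} network is retained by the collection of all its $U$-statistics of a fixed size $p\times q$, where $p,q\ge2$. The network has order $N$ nodes of each type, and Poisson weights with intensity $\lambda\ge1$ and an unknown bounded graphon $w\ge1/2$. We prove that the $U$-statistics are not asymptotically sufficient when $\lambda\le N^{4/(pq)}(\log N)^{-5}$: their Le Cam deficiency tends to one. This lower bound is optimal up to a power of $\log N$. When $\lambda\ge N^{4/(pq)}(\log N)^{C}$, with $C=C(p,q)$, they determine the whole network up to relabelling, with probability tending to one. The proof rests on a reconstruction theorem for uniform random matrices over about $N^{2/(pq)}$ symbols. In the Poisson-BEDD model with fixed intensity, we also show that estimators of the degree function built from these $U$-statistics have worst-case $L_1$ risk at least of order $(\log N)^{-pq-1}$, while the full data give the rate $N^{-1/2}$.
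\end{abstract}

\noindent\textbf{Keywords:} $U$-statistics, row-column exchangeability, asymptotic sufficiency, reconstruction, network inference.

\section{Introduction}

\paragraph{Weighted bipartite networks}
A bipartite network of counts is an $m\times n$ matrix $Y$, whose entry $Y_{ij}$ records how often the row node $i$ has interacted with the column node $j$. The standard row-column exchangeable model for such data, suggested by the representation theorem of \citet{aldous}, is
\begin{equation}\label{eq:model}
\xi_i,\eta_j\overset{i.i.d.}{\sim}\mathcal U[0,1],\qquad
Y_{ij}\mid\xi,\eta\sim\mathrm{Poisson}\big(\lambda w(\xi_i,\eta_j)\big)\quad\text{independently}.
\end{equation}
We call $\lambda$ the intensity and $w$ the graphon. The Poisson bipartite expected degree distribution (BEDD) model is the case $w(x,y)=f(x)g(y)$.

\paragraph{$U$-statistics}
A $U$-statistic of size $p\times q$ averages a kernel over all the $p\times q$ submatrices of $Y$. \citet{leminh21} proved a central limit theorem for $2\times2$ submatrices, called quadruplets. Larger kernels and degenerate cases were treated by \citet{leminh25} and \citet{leminh24}.

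\citet[Section 3.1]{leminh21} also showed that the law of one quadruplet identifies the Poisson-BEDD model, and suggested on this ground that quadruplet kernels give access to any information about the model. Related results for binary graphs describe the models that are determined by finitely many subgraph densities \citep{lovasz,grzesik}, or fail to be \citep{dharmawan}. All these theorems concern expectations of kernels, whereas a statistician only has their averages over one network.

For an i.i.d.\ sample, nothing is lost in these averages. The $U$-statistics of order one give the empirical distribution, which is sufficient, and this symmetry underlies the optimality theorem of \citet{halmos}. For a matrix, the corresponding object is the empirical distribution of the $p\times q$ submatrices, which we call the \emph{census}. It is not clear whether the census is sufficient, even approximately.

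\paragraph{Sufficiency of the census}
We answer this question for model~\eqref{eq:model} with $w$ bounded and $w\ge1/2$, when $p,q\ge2$ are fixed and $m,n$ are of order $N$. Up to powers of $\log N$, the answer changes at
\[
\lambda=N^{4/(pq)},
\]
that is, at $\lambda=N$ for quadruplets. For intensities between $1$ and this threshold, the census has asymptotically the largest possible deficiency over the class of graphons. The bound applies to every procedure that combines $U$-statistics of size at most $p\times q$, whatever the number of kernels and however they depend on $N$. Above the threshold, with high probability, the census determines every entry of $Y$, up to the order of the rows and columns.

The lower bound is a counting argument. Most of the paper is devoted to proving that counting gives the right exponent. For this, we show that almost every matrix over an alphabet of even size slightly larger than $N^{2/(pq)}$ is determined by its census.

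\paragraph{Reconstruction from small pieces}
The closest earlier results reconstruct a structure from pieces that are large or rare. Almost every graph is determined by its induced subgraphs on slightly more than half of the vertices \citep{muller}, or by three vertex-deleted subgraphs \citep{bollobas}. \citet{kos} reconstruct every matrix from its order-preserving submatrices of side $O(N^{2/3})$. In shotgun assembly \citep{mossel}, local neighbourhoods are glued along their overlaps. \citet{xiang} has shown that almost every graph is determined by its generalized spectrum, which encodes counts of walks of unbounded length. In our problem the pieces have bounded size, and near the threshold each possible piece occurs $N^{p+q-2-o(1)}$ times on average. We know of no earlier reconstruction theorem for matrices in this regime.

Our proof borrows from sparse approximation instead. We use the conditioning of random subdictionaries \citep{tropp} and decoding by thresholding \citep{schnass}. One step is inspired by the uniqueness of sparse dictionaries up to permutation \citep{aharon}, although the known uniqueness theorems do not apply, because here each atom is used only once.

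\paragraph{Outline}
Section~\ref{sec:main} states the threshold theorems and derives them from three propositions, which are proven in the appendices. Section~\ref{sec:app} returns to the BEDD model and gives a lower bound for the estimation of $f$. Section~\ref{sec:disc} discusses what is left open.

\section{Main result}\label{sec:main}

\subsection{Asymptotic framework}

We fix $p,q\ge2$ and set
\[
d=pq,\qquad v=p+q,\qquad \ell=\log N.
\]
The dimensions satisfy $m/N\to\alpha$ and $n/N\to1-\alpha$ for some $\alpha\in(0,1)$, and $N$ is always assumed to be large enough. The positive constants $c,C$ depend only on $p,q,\alpha$ and may change from line to line. We write $[k]=\{1,\dots,k\}$. Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

A \emph{cell} is an element of $[m]\times[n]$. A \emph{relabelling} is a bijection of the cells induced by a permutation of the rows and a permutation of the columns. We write $Y\cong Y'$ when two matrices differ by a relabelling. A \emph{placement} $\omega$ consists of an ordered list of $p$ distinct rows and an ordered list of $q$ distinct columns, and $Y_\omega$ is the corresponding submatrix.

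\begin{definition}
The census of $Y$ is the function $T(Y):y\mapsto\#\{\omega:Y_\omega=y\}$ on $p\times q$ matrices. The matrix $Y$ is reconstructible if $T(Y')=T(Y)$ implies $Y'\cong Y$ for every $m\times n$ matrix $Y'$.
\end{definition}

Every $U$-statistic of size at most $p\times q$ is a linear function of $T(Y)$. Conversely, each value of $T(Y)$ is a fixed multiple of the $U$-statistic of a symmetrized indicator kernel. Observing the census is therefore the same as observing all these $U$-statistics.

Let $P_{\lambda,w}$ be the law of $Y$ in~\eqref{eq:model} and $P^T_{\lambda,w}$ the law of $T(Y)$. Let $\mathcal W$ be the set of bounded measurable graphons with $w\ge1/2$.

\begin{definition}[\citealp{lecam}]
The deficiency of the census is
\[
\mathfrak d_N(\lambda)=\inf_{\mathcal K}\sup_{w\in\mathcal W}\big\|\mathcal KP^T_{\lambda,w}-P_{\lambda,w}\big\|_{TV}\in[0,1],
\]
where $\mathcal K$ ranges over the Markov kernels from censuses to matrices. The census is asymptotically sufficient if the deficiency tends to zero.
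\end{definition}

\subsection{Theorems}

Set $C_1=d(d+17)$ and $C_0=2C_1+2$. We have not tried to optimize these exponents.

\begin{theorem}[Main theorem]\label{th:main}
Consider model~\eqref{eq:model} with intensity $\lambda=\lambda_N$.
\begin{enumerate}
\item If $1\le\lambda\le N^{4/d}\ell^{-5}$, then $\mathfrak d_N(\lambda)\to1$. Moreover, for $w\equiv1$, the probability that $Y$ is reconstructible tends to $0$.
\item If $\lambda\ge N^{4/d}\ell^{C_0}$, then $\mathfrak d_N(\lambda)\to0$. Moreover,
\[
\inf_{w\in\mathcal W}P_{\lambda,w}(Y\text{ is reconstructible})\longrightarrow1.
\]
\end{enumerate}
\end{theorem}

A Poisson variable with mean $\lambda$ is spread over about $\sqrt\lambda$ values. It is this number of values that matters, as the next theorem shows.

\begin{theorem}\label{th:uniform}
Let $X$ be an $m\times n$ matrix whose entries are independent and uniform on an alphabet of size $2Q$, where $Q=Q_N$.
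\begin{enumerate}
\item If $Q=o(N^{2/d})$, then the probability that $X$ is reconstructible tends to $0$.
\item If $N^{2/d}\ell^{C_1}\le Q\le N^{2/3}$, then the following holds with probability tending to $1$. The matrix $X$ is reconstructible, and so is every matrix $Y$, over any alphabet, such that $X=(\chi(Y_{ij}))_{i,j}$ for some function $\chi$.
\end{enumerate}
\end{theorem}

For quadruplets, the critical number of symbols is thus $N^{1/2+o(1)}$.

\subsection{Seeds and typical matrices}\label{sub:typical}

In this subsection and in Appendices~\ref{app:typical} to~\ref{app:broken}, $X$ and $Q$ are as in the second part of Theorem~\ref{th:uniform}, and
\[
\gamma=\ell^{-4},\qquad\theta=\ell^{-13},\qquad L=\lceil\ell^{d+16}\rceil.
\]
We identify the alphabet with $[Q]\times\{-1,1\}$ and write $X_u=(\kappa_u,\epsilon_u)$, where $\kappa_u$ is the \emph{colour} and $\epsilon_u$ the \emph{sign} of the cell $u$. For a colour $a$, set $A_a(u)=\epsilon_u\one\{\kappa_u=a\}$.

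We number the positions of a $p\times q$ matrix from $1$ to $d$, and denote by $\omega_r$ the cell that the placement $\omega$ puts in position $r$. The positions are the edges of the complete bipartite graph $K_{p,q}$, whose $v$ vertices are sent by $\omega$ to rows and columns. A placement is \emph{rainbow} if its $d$ cells have distinct colours.

The idea is that the census becomes linear in the unknown entries once a few colours have been located. Split $[Q]$ into $L$ \emph{blocks} whose sizes differ by at most one. The \emph{seed} $X^S$ on a block $S$ is obtained from $X$ by replacing with a blank every entry whose colour is not in $S$. For a list $b=(b_1,\dots,b_{d-1})$ of distinct colours and a cell $u$, define
\[
\Psi_{b,u}=\sum_{\omega:\,\omega_d=u}\ \prod_{r<d}A_{b_r}(\omega_r).
\]
Let $\nu_S$ be the expected number of placements with $\omega_d=u$ whose other cells have distinct colours, all in $S$. It does not depend on $u$, and $\nu_S\ge cN^{v-2}L^{1-d}$. Let $\Phi=\Phi_S$ consist of the rows of $\nu_S^{-1/2}\Psi$ with $b\in S^{d-1}$, and let $\phi_u$ be its columns. Then
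\begin{equation}\label{eq:linear}
\Phi\text{ depends only on }X^S,\qquad\text{and for each symbol }y,\quad\Phi\,\one\{X=y\}\text{ depends only on }T(X).
\end{equation}

We also need a way to reveal the signs in $d$ rounds. For $0\le r\le d$, define the array
\[
\tau_r(a_1,\dots,a_r,u_{r+1},\dots,u_d)=\sum_{\omega\text{ rainbow}}\ \prod_{k\le r}A_{a_k}(\omega_k)\prod_{k>r}\one\{\omega_k=u_k\}.
\]
Thus $\tau_0$ is the indicator of the rainbow placements, and $\tau_d$ is a function of the census. For $r\ge1$, let $M_r$ be the matrix with row index $(a_1,\dots,a_r,u_{r+1},\dots,u_d)$, column index $u_r$, and entries
\[
\one\{\kappa_{u_r}=a_r\}\,\tau_{r-1}(a_1,\dots,a_{r-1},u_r,\dots,u_d).
\]
With this notation, $\tau_r=M_r\epsilon$.

\begin{definition}
A matrix $X$ is typical if the following conditions hold for every block $S$.
\begin{itemize}
\item[(T1)] $|\langle\phi_u,\phi_{\tilde u}\rangle-\one\{u=\tilde u\}|\le\theta$ for all cells $u,\tilde u$.
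\item[(T2)] $\|\Phi\|^2\le\theta Q$.
\item[(T3)] Let $y\ne\tilde y$ be any two symbols with colours outside $S$, and let $x=\one\{X=y\}-\one\{X=\tilde y\}$. Then $\|\Phi^\top\Phi x-x\|_\infty\le\gamma/8$. Moreover, $\frac12\|z\|^2\le\|\Phi z\|^2\le\frac32\|z\|^2$ for every vector $z$ whose support is contained in that of $x$.
\item[(T4)] $\|M_r\|^2\le\ell^dN^{v-2}$ for $1\le r\le d$.
\item[(T5)] Each colour occurs at most $2N/Q$ times in each row and each column. If two cells of a row have different colours, both outside $S$, then at least half of the placements that put them in positions $(1,1)$ and $(1,2)$ are rainbow and use no colour of $S$. The same holds for two cells of a column and the positions $(1,1)$ and $(2,1)$.
\end{itemize}
\end{definition}

Typicality is invariant under relabelling, and (T1) and (T2) involve the seed only. By~\eqref{eq:linear} and (T3), a typical matrix can be read off from its census and one of its seeds. The difficulty is that no seed is observed. The following propositions allow us to exclude all the wrong seeds by a union bound. Their proofs are in Appendices~\ref{app:typical}, \ref{app:matching} and~\ref{app:broken}.

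\begin{proposition}\label{prop:typical}
$X$ is typical with probability tending to $1$.
\end{proposition}

In the next two statements, $\sigma$ and $\sigma'$ are fixed seeds on the same block $S$ that satisfy (T1) and (T2). Their sets of blank cells are $U$ and $U'$, and probabilities are conditional on $X^S=\sigma$.

\begin{proposition}\label{prop:matching}
There is an injection $\mu$ from a subset of $U'$ to $U$, depending only on $\sigma$ and $\sigma'$, such that for every $t_0\ge1$ the following holds with probability at least $1-2N^2\exp(-ct_0\ell^{-12})$. If $X$ is typical, and $X'$ is any typical matrix with seed $\sigma'$ and $T(X')=T(X)$, then all but at most $2t_0$ cells $u'\in U'$ lie in the domain of $\mu$ and satisfy $X'_{u'}=X_{\mu(u')}$.
\end{proposition}

\begin{proposition}\label{prop:broken}
Let $\pi:U\to U'$ be a fixed bijection that differs from every relabelling on at least $h>0$ cells of $U$. Let $X'$ be the matrix with seed $\sigma'$ and $X'_{\pi(u)}=X_u$ for $u\in U$. The probability that $X$ and $X'$ are both typical and have the same census is at most $2d\exp(-ch\ell^{-d})$.
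\end{proposition}

\subsection{Proof of Theorem~\ref{th:uniform}}

There are at most $N^{v(2Q)^d}$ censuses, hence at most $m!\,n!\,N^{v(2Q)^d}$ reconstructible matrices among $(2Q)^{mn}$. If $Q=o(N^{2/d})$, then $Q^d\ell=o(N^2\log 2Q)$, as one sees by separating the cases $Q\le N^{1/d}$ and $Q>N^{1/d}$. This proves the first part. The second part takes three steps.

\paragraph{Step 1: uniqueness among typical matrices}
Suppose that $X$ is typical and that some typical $X'\not\cong X$ has the same census. Let $\delta$ be the least Hamming distance between the seed of $X$ and the seed of a relabelling of $X'$, over all blocks and all relabellings. After relabelling $X'$, we may assume that it is attained by $\sigma=X^S$ and $\sigma'=(X')^S$.

If $\delta=0$, then~\eqref{eq:linear} gives $\Phi A_a=\Phi A'_a$ for every $a\notin S$. By (T3), $\|A_a-A'_a\|_\infty\le\gamma/4$, and so $X=X'$. Hence $\delta\ge1$.

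Fix $S$ and $\delta\ge1$, and condition on $X^S=\sigma$. At most $(2Qmn)^\delta\le N^{3\delta}$ seeds $\sigma'$ lie at distance $\delta$ from $\sigma$. We only need to consider seeds that satisfy (T1) and (T2). Apply Proposition~\ref{prop:matching} to each $\sigma'$, with $t_0=\delta\ell^{14}$. Its conclusion holds for all of them, except with probability
\begin{equation}\label{eq:fail1}
2N^{3\delta+2}\exp(-c\delta\ell^2).
\end{equation}
Assume that it does. Each symbol occurs equally often in $X$ and in $X'$. There is therefore a bijection $\pi:U\to U'$ with $X'_{\pi(u)}=X_u$ for all $u\in U$, whose inverse agrees with $\mu$ outside a set of at most $2t_0$ cells. The pair $(\sigma',\pi)$ thus belongs to a list that depends only on $\sigma$ and has length at most
\[
N^{3\delta}N^{8t_0}\le\exp(9\delta\ell^{15}).
\]

Next, $\pi$ is far from every relabelling $\rho$. Suppose that they differ on $k$ cells of $U$, and set $X''_u=X'_{\rho(u)}$. Both $X$ and $X''$ have $|U|$ entries with colours outside $S$, and at least $|U|-k$ of these entries coincide. The distances between their seeds on the $L-1$ other blocks therefore sum to at most $2k$. Each of these distances is at least $\delta$, so $k\ge(L-1)\delta/2$.

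We apply Proposition~\ref{prop:broken}, with $h=(L-1)\delta/2$, to each pair in the list that has this property. The total probability is at most
\begin{equation}\label{eq:fail2}
2d\exp(9\delta\ell^{15}-c\delta\ell^{16}).
\end{equation}
The sum of~\eqref{eq:fail1} and~\eqref{eq:fail2} over the $L$ blocks and over $\delta\ge1$ tends to $0$. Let $\mathcal G$ be the set of typical matrices $X$ that share their census with no typical $X'\not\cong X$. With Proposition~\ref{prop:typical}, we have shown that $\Prob(X\in\mathcal G)\to1$.

\paragraph{Step 2: uniqueness among all matrices}
Let $\mathcal B$ be the set of matrices in $\mathcal G$ that are not reconstructible. Each $\cong$-class in $\mathcal B$ shares its census with a class outside $\mathcal G$, and distinct classes in $\mathcal B$ have distinct censuses. So $|\mathcal B|$ is at most $m!\,n!$ times the number of classes outside $\mathcal G$. By Burnside's lemma,
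\[
|\mathcal B|\le|\mathcal G^c|+\sum_{\rho\ne\mathrm{id}}\#\{\text{matrices fixed by }\rho\}.
\]
A relabelling that moves $k$ rows and columns in total moves at least $k\min(m,n)/2$ cells. It therefore fixes a proportion at most $2^{-k\min(m,n)/4}$ of the matrices. There are at most $(2N)^{2k}$ such relabellings. Hence $\Prob(X\in\mathcal B)\to0$.

\paragraph{Step 3: finer alphabets}
Let $X$ be typical and reconstructible, let $X=\chi(Y)$, and suppose that $T(Y')=T(Y)$. Then $\chi(Y')$ has the census of $X$, so after a relabelling $\chi(Y')=X$. Given a value $y$, choose a block $S$ that does not contain the colour of $\chi(y)$. The vector $z=\one\{Y=y\}-\one\{Y'=y\}$ is supported in $\{X=\chi(y)\}$. The equality of the censuses gives $\Phi z=0$, so $z=0$ by (T3). Since $y$ was arbitrary, $Y'=Y$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

The lower bounds use the following lemma, a standard counting argument in the spirit of Fano's inequality.

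\begin{lemma}\label{lem:count}
Let $\lambda\ge1$ and $\Lambda=v\ell(13\sqrt\lambda\,\ell)^d$. There is a set $\mathcal T$ of at most $e^\Lambda$ censuses such that $P_{\lambda,w}(T(Y)\notin\mathcal T)\le2/N$ whenever $|w-1|\le1/(2\sqrt\lambda)$. If $w$ is drawn uniformly from a finite family $\Theta$ of such graphons, then any randomized function of $T(Y)$ equals $w$ with probability at most $2/N+e^\Lambda/|\Theta|$.
\end{lemma}

\begin{proof}
A Poisson variable $Z$ satisfies
\begin{equation}\label{eq:poisson}
\Prob(|Z-\E Z|\ge x)\le2\exp\Big(-\frac{x^2}{2\E Z+2x/3}\Big).
\end{equation}
For $\E Z\le3\lambda/2$ and $x=5\sqrt\lambda\,\ell$, this is at most $2N^{-3}$. So with probability at least $1-2/N$, all the entries are within $6\sqrt\lambda\,\ell$ of $\lambda$, a range of at most $13\sqrt\lambda\,\ell$ integers. Each count in the census takes at most $N^v$ values, which proves the first claim. For the second, each $t\in\mathcal T$ contributes at most $1/|\Theta|$ to the probability of a correct guess.
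\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{th:main}]
Here $\Lambda\le CN^2\ell^{1-3d/2}\le CN^2\ell^{-5}$. A Poisson law with mean at least $1$ has no atom larger than $1/2$. So for $w\equiv1$, the matrix $Y$ is reconstructible with probability at most $2/N+e^\Lambda m!\,n!\,2^{-mn}$, which tends to $0$.

For the deficiency, we build many graphons that can be told apart from $Y$. Let $K=\lfloor N/\ell^2\rfloor$. Consider the $K\times K$ sign matrices in which any two rows, and any two columns, have inner product at most $K/2$. By Hoeffding's inequality, they form at least half of all sign matrices. Keep one matrix $\vartheta$ from each $\cong$-class. Divide $[0,1]$ into $K$ equal intervals $I_k$, and set
\[
w_\vartheta=1+\frac{\vartheta_{kk'}}{2\sqrt\lambda}\quad\text{on }I_k\times I_{k'}.
\]
These graphons form a family $\Theta\subset\mathcal W$ with $\log|\Theta|\ge K^2/2$. Since $\Lambda=o(K^2)$, Lemma~\ref{lem:count} shows that any guess based on the census has average success probability $o(1)$ over $\Theta$.

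Now set $Z_{ij}=2(Y_{ij}-\lambda)/\sqrt\lambda$. The conditional moments of $Z_{ij}$ of each order are bounded uniformly in $\lambda\ge1$. Given $\xi$ and two rows $i\ne i'$, the products $Z_{ij}Z_{i'j}$, $j\in[n]$, are i.i.d. Their mean is $1$ if $\xi_i$ and $\xi_{i'}$ lie in the same interval, and at most $1/2$ otherwise. By Markov's inequality for the eighth moment, their average deviates from this mean by $1/4$ or more with probability $O(N^{-4})$. Thresholding at $3/4$ therefore recovers the partition of the rows with probability $1-o(1)$, and likewise for the columns.

By Chernoff's bound, with probability $1-o(1)$, each interval contains at least $c\ell^2$ of the $\xi_i$ and at least $c\ell^2$ of the $\eta_j$. By~\eqref{eq:poisson}, the sum of the $Z_{ij}$ over $(\xi_i,\eta_j)\in I_k\times I_{k'}$ then has sign $\vartheta_{kk'}$, except with probability $2\exp(-c\ell^4)$. We have thus obtained an estimator $\hat\vartheta(Y)$ that is correct with probability $1-o(1)$, uniformly on $\Theta$.

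For any kernel $\mathcal K$, applying $\hat\vartheta$ to the output of $\mathcal K$ is a guess based on the census. So for some $w\in\Theta$, the event that $\hat\vartheta$ is correct has probability $o(1)$ under $\mathcal KP^T_{\lambda,w}$ and $1-o(1)$ under $P_{\lambda,w}$, uniformly in $\mathcal K$. Hence $\mathfrak d_N(\lambda)\to1$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{th:main}]
Let $Q=\lceil N^{2/d}\ell^{C_1}\rceil$, and let $\chi$ be the reduction modulo $2Q$. If $Z$ is Poisson with mean at least $\lambda/2$, then for $1\le k<2Q$,
\[
\big|\E e^{\mathrm i\pi kZ/Q}\big|\le\exp\Big(-\frac\lambda2\big(1-\cos\tfrac\pi Q\big)\Big)\le e^{-\lambda/Q^2}\le e^{-\ell^2/4}.
\]
By Fourier inversion, $\chi(Z)$ is within $Qe^{-\ell^2/4}$ of the uniform law in total variation. Conditionally on $\xi$ and $\eta$, the matrix $\chi(Y)$ is therefore within $N^2Qe^{-\ell^2/4}=o(1)$ of a uniform matrix. By Theorem~\ref{th:uniform}, $Y$ is reconstructible with probability $1-o(1)$, uniformly in $w$.

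Let $\mathcal K$ choose a matrix with the given census and apply a uniform relabelling to it. When $Y$ is reconstructible, the output is distributed as a uniform relabelling of $Y$. By exchangeability, a uniform relabelling of $Y$ has law $P_{\lambda,w}$. Hence $\mathfrak d_N(\lambda)\to0$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The BEDD model}

In the Poisson-BEDD model, $w(x,y)=f(x)g(y)$, where $f$ and $g$ are non-negative, bounded, non-decreasing and c\`adl\`ag, with $\int f=\int g=1$.

\begin{corollary}\label{cor:bedd}
Take $p=q=2$. If $\lambda\inf f\inf g\ge N\ell^{C_0}$, then a Poisson-BEDD network is determined up to relabelling by its quadruplet $U$-statistics, with probability tending to $1$. If $f=g\equiv1$ and $1\le\lambda\le N\ell^{-5}$, this probability tends to $0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main}, after moving the factor $\inf f\inf g$ from the graphon to the intensity.
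\end{proof}

In the first case, with high probability, the sorted node weights and the $U$-statistics of every larger size can all be computed exactly from the quadruplet $U$-statistics.

\subsection{Estimation of the row weights}

The identifiability theorem of \citet{leminh21} holds at any fixed intensity. The next result shows that, in this regime, it cannot be turned into an estimator of $f$ with a polynomial rate, and that larger kernels of fixed size cannot achieve such a rate either. Let $\mathcal F$ be the set of non-decreasing c\`adl\`ag functions $f:[0,1]\to[1/2,3/2]$ with $\int f=1$.

\begin{theorem}\label{th:bedd}
Consider the Poisson-BEDD model with $\lambda\ge1$ and $g\equiv1$, both known. Every estimator $\hat f$ that depends on $Y$ only through its $U$-statistics of size at most $p\times q$ satisfies
\[
\sup_{f\in\mathcal F}\E\|\hat f-f\|_{L_1}\ge c\,(\sqrt\lambda\,\log N)^{-(pq+1)}.
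\]
On the other hand, there is an estimator based on the row sums whose risk on $\mathcal F$ is at most $CN^{-1/2}$.
\end{theorem}

\begin{proof}
Let $K=\lceil24\Lambda\rceil$, with $\Lambda$ as in Lemma~\ref{lem:count}, and divide $[0,1]$ into $K$ equal intervals $I_k$, closed on the left. For $b\in\{0,1\}^K$, let $\varphi_b$ be equal on $I_k$ to $x-1/2$ if $b_k=0$, and to the mean of this function over $I_k$ if $b_k=1$. Then $f_b=1+\lambda^{-1/2}\varphi_b$ belongs to $\mathcal F$. Each coordinate in which $b$ and $b'$ differ contributes $1/(4K^2\sqrt\lambda)$ to $\|f_b-f_{b'}\|_{L_1}$.

By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there are at least $2^{K/8}\ge e^{2\Lambda}$ words at mutual Hamming distance at least $K/8$. The corresponding functions are at mutual distance at least $1/(32K\sqrt\lambda)$. Draw $f$ uniformly among them. By Lemma~\ref{lem:count}, the one closest to $\hat f$ differs from $f$ with probability at least $1/2$. On this event, $\|\hat f-f\|_{L_1}\ge1/(64K\sqrt\lambda)$, which gives the lower bound.

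For the upper bound, take the empirical quantile function of the variables $(n\lambda)^{-1}\sum_jY_{ij}$. Its $L_1$ distance to $f$ is the Wasserstein distance between their empirical law and the law of $f(\xi_1)$. Each variable differs from $f(\xi_i)$ by at most $\sqrt{3/(2n\lambda)}$ in mean. The empirical law of the $f(\xi_i)$ is at mean distance at most $1/(2\sqrt m)$ from their common law, since they lie in an interval of length $1$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have located, up to logarithmic factors, the intensity at which the $U$-statistics of a fixed size become asymptotically sufficient for the Poisson graphon model with $w\ge1/2$. Three questions are not settled by our proofs.

\paragraph{Logarithmic factors}
The exponents $C_0$ and $C_1$ are large, so the positive results are only of asymptotic value. In Theorem~\ref{th:uniform}, it is natural to ask whether a constant multiple of $N^{2/(pq)}$ symbols is enough. We do not claim that the exponent $pq+1$ in Theorem~\ref{th:bedd} is optimal.

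\paragraph{Computational cost}
Given one seed, a typical matrix is recovered in polynomial time by rounding the vectors $\Phi^\top\Phi x$. To find the seed, we have nothing better than an exhaustive search. The threshold for efficient reconstruction may be higher than the one found here.

\paragraph{Smaller models}
The bound on the deficiency uses block models whose number of blocks grows with $N$. For a smaller family, the census may become sufficient before it determines the network. For the BEDD family, Corollary~\ref{cor:bedd} gives the worst-case threshold for reconstruction, but we have not determined the threshold for sufficiency.

\appendix

\section{Concentration inequalities}\label{app:tools}

We use the inequalities of Chernoff, Bernstein, McDiarmid and Bonami, and the contraction principle for Rademacher averages, which can all be found in \citet{blm}. We also need the following four results. In their statements, the $\epsilon_u$ are independent uniform signs.

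The first comes from iterating the non-commutative Khintchine inequality, an idea that goes back to \citet{haagerup}.

\begin{theorem}[{\citealp[Theorems 2.1 and 2.4]{bandeira}}]\label{th:chaos}
Let $M=\sum\epsilon_{u_1}\cdots\epsilon_{u_r}B_{u_1,\dots,u_r}$, where the sum is over distinct indices in $[D]$ and the deterministic matrices $B_{u_1,\dots,u_r}$ have dimensions at most $D$. A flattening is a matrix obtained from the array $(B_{u_1,\dots,u_r})_{ij}$ by attaching each $u_k$ either to the row index $i$ or to the column index $j$. Then $\E\|M\|$ is at most $C_r(\log 2D)^{r/2}$ times the largest operator norm of a flattening.
\end{theorem}

\begin{theorem}[\citealp{tropp}]\label{th:tropp}
Let $H$ be a symmetric $D\times D$ matrix with zero diagonal. Let $\Pi$ be a diagonal matrix with independent Bernoulli$(s)$ diagonal entries. For $k\ge\max(2,2\log D)$,
\[
\big(\E\|\Pi H\Pi\|^k\big)^{1/k}\le C\Big(k\max_{i,j}|H_{ij}|+\sqrt{sk}\,\max_j\|H_{\cdot j}\|+s\|H\|\Big).
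\]
\end{theorem}

\begin{theorem}[{\citealp[Theorem 1.1]{klein}}]\label{th:klein}
Let the $Z_u$ be independent, and let $F=\max_f\sum_uf_u(Z_u)$, where $f$ ranges over a finite class with $|f_u|\le K$, $\E f_u(Z_u)=0$ and $\sum_u\E f_u(Z_u)^2\le V$. For $x>0$,
\[
\Prob(F\ge\E F+x)\le\exp\Big(-\frac{x^2}{2V+4K\,\E F+3Kx}\Big).
\]
\end{theorem}

\begin{theorem}[{\citealp[Theorem 2.1]{rudelson}}]\label{th:hw}
For every deterministic matrix $B\ne0$,
\[
\Prob\big(\|B\epsilon\|<\|B\|_F/2\big)\le2\exp\big(-c\|B\|_F^2/\|B\|^2\big).
\]
\end{theorem}

\section{Typical matrices}\label{app:typical}

Proposition~\ref{prop:typical} is the combination of the four lemmas below. We call a probability \emph{negligible} if it is smaller than every power of $1/N$. Let $R$ be the largest number of placements that share the same list of $d$ colours.

\begin{lemma}\label{lem:colours}
Except with negligible probability, (T5) holds and $R\le\ell^dN^{v-2+2/d}/Q$.
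\end{lemma}

\begin{proof}
The first statement of (T5) follows from Chernoff's bound, since $N/Q\ge N^{1/3}$. For the second, condition on the colours of the two cells. A placement through them is rainbow and avoids $S$ with probability $1-O(1/Q+1/L)$. The proportion of such placements changes by $O(1/N)$ when we modify one of the $O(N)$ cells that share a row or a column with the two given cells, and by $O(1/N^2)$ when we modify any other cell. By McDiarmid's inequality, it is less than $1/2$ with probability at most $e^{-cN}$.

Fix $p$ distinct rows and a colour for each. The number of columns that show these colours in these rows is binomial, with mean at most $NQ^{-p}\le N^{1-2/q}$. It exceeds $\ell^2N^{1-2/q}$ with negligible probability. To build a placement with prescribed colours, we choose its first column, then its rows, then its other columns. This gives
\[
R\le N\Big(\frac{2N}Q\Big)^p\big(\ell^2N^{1-2/q}\big)^{q-1}=2^p\ell^{2q-2}N^{v-2}\Big(\frac{N^{2/d}}Q\Big)^p.
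\]
The claim follows because $2q\le d$ and $Q\ge N^{2/d}$.
\end{proof}

\begin{lemma}
With probability tending to $1$, (T4) holds and (T2) holds for every block.
\end{lemma}

\begin{proof}
Condition on colours that satisfy the conclusion of Lemma~\ref{lem:colours}. The matrix $M_r$ has the form considered in Theorem~\ref{th:chaos}, with $r-1$ signs in each term. Its coefficients are $0$ or $1$, and the ones correspond bijectively to the rainbow placements. In a flattening, the column index lists the cells $\omega_k$ for $k$ in some non-empty set $I\subset[r]$. The row index lists the other cells and the first $r$ colours.

The squared norm of a $0/1$ matrix is at most the product of its largest row sum and its largest column sum. Let $V(I)$ be the set of vertices of $K_{p,q}$ touched by the edges in $I$. If $I\ne[d]$, then $V(I)$ and $V(I^c)$ have at least two common vertices, because $K_{p,q}$ is $2$-connected. The squared norm is then at most
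\[
N^{v-|V(I)|}N^{v-|V(I^c)|}=N^{v-|V(I)\cap V(I^c)|}\le N^{v-2}.
\]
If $I=[d]$, the column sums are at most $1$ and the row sums are at most $R\le N^{v-2}$. Hence $\E\|M_r\|\le C\ell^{(d-1)/2}N^{(v-2)/2}$, and Markov's inequality gives (T4) with probability $1-O(\ell^{-1/2})$.

The same argument applies to $\Psi$. The only change is that for $I=[d]$ the row sums are at most $QR$, since the colour of $\omega_d$ is free. So with probability tending to $1$, we have $\|\Psi\|^2\le\ell^{2d}N^{v-2+2/d}$. Then, for every block,
\[
\|\Phi\|^2\le C\ell^{2d}L^{d-1}N^{2/d}\le C\ell^{C_1-16}N^{2/d}\le\theta Q.\qedhere
\]
\end{proof}

\begin{lemma}
With probability tending to $1$, (T1) holds for every block.
\end{lemma}

\begin{proof}
We have
\[
\nu_S\langle\phi_u,\phi_{\tilde u}\rangle=\sum_{(\omega,\tilde\omega)}\ \prod_{r<d}\epsilon_{\omega_r}\epsilon_{\tilde\omega_r}.
\]
The sum is over the pairs of placements with $\omega_d=u$ and $\tilde\omega_d=\tilde u$ whose first $d-1$ cells carry the same list of distinct colours of $S$. Split it into terms $Z_\Delta$, according to the set $\Delta$ of vertices of $K_{p,q}$ on which $\omega$ and $\tilde\omega$ differ.

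The term $Z_\emptyset$ vanishes unless $u=\tilde u$. In that case it counts placements and has mean $\nu_S$. Modifying another cell changes it by $O(N^{v-3})$ if this cell shares a row or a column with $u$, and by $O(N^{v-4})$ otherwise. By McDiarmid's inequality, $|Z_\emptyset-\nu_S|\le\ell N^{v-5/2}$ except with negligible probability.

Now let $\Delta\ne\emptyset$, and condition on colours that satisfy (T5). Let $V_0$ consist of the two endpoints of the edge $d$, and let $k=|\Delta\setminus V_0|$. Each vertex outside $V_0$ is adjacent to a vertex of $V_0$, whose image is fixed. So, once $\omega$ is chosen, the colour constraint leaves at most $2N/Q$ choices for its image under $\tilde\omega$. Hence $Z_\Delta$ has at most $N^{v-2}(2N/Q)^k$ terms.

Each term is the product of the signs of the cells $\omega_r$ and $\tilde\omega_r$, over the edges $r<d$ that touch $\Delta$. These cells are all distinct, because different edges carry different colours. The monomial therefore determines, up to $O(1)$ choices, the images under $\omega$ and $\tilde\omega$ of all the endpoints of these edges. The endpoints include $\Delta$, and if $k=0$ they include a vertex outside $V_0$. Each monomial thus occurs $O(N^{v-2-k})$ times if $k\ge1$, and $O(N^{v-3})$ times if $k=0$. Since distinct monomials are orthogonal, in both cases
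\[
\E[Z_\Delta^2\mid\kappa]\le CN^{2v-4}/Q.
\]
The polynomial $Z_\Delta$ has degree at most $2d$ and $Q\ge N^{2/d}$. Bonami's inequality, applied to a large fixed moment, shows that $|Z_\Delta|\le N^{v-2}Q^{-1/4}$ except with probability $N^{-5}$.

After a union bound over $u,\tilde u,S$ and $\Delta$, the error in (T1) is at most $CL^{d-1}(\ell N^{-1/2}+Q^{-1/4})\le\theta$.
\end{proof}

\begin{lemma}
Conditionally on a seed $X^S$ that satisfies (T1) and (T2), condition (T3) fails for the block $S$ with negligible probability.
\end{lemma}

\begin{proof}
There are at most $4Q^2$ pairs of symbols, so it is enough to consider one. On the blank cells, the $x_u$ are independent, symmetric, and non-zero with probability $s=1/(Q-|S|)\le2/Q$. For every cell $\tilde u$,
\begin{equation}\label{eq:col}
\sum_u\langle\phi_{\tilde u},\phi_u\rangle^2\le\|\Phi\|^2\|\phi_{\tilde u}\|^2\le(1+\theta)\theta Q.
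\end{equation}
The sum $\sum_{u\ne\tilde u}\langle\phi_{\tilde u},\phi_u\rangle x_u$ therefore has variance at most $3\theta$, and its terms are bounded by $\theta$. By Bernstein's inequality, its absolute value exceeds $\gamma/16$ with probability at most $2\exp(-c\gamma^2/\theta)=2\exp(-c\ell^5)$. Since $|\|\phi_{\tilde u}\|^2-1|\le\theta\le\gamma/16$, the first statement follows.

For the second, let $H$ be the off-diagonal part of $\Phi^\top\Phi$ restricted to the blank cells, and let $\Pi$ be the projection on the support of $x$. By (T1), (T2) and~\eqref{eq:col}, the bound of Theorem~\ref{th:tropp} with $k=4\ell$ is $O(\ell\theta+\sqrt{\ell\theta}+1/Q)=o(1)$. By Markov's inequality, $\|\Pi H\Pi\|>1/4$ has negligible probability. The diagonal entries of $\Phi^\top\Phi$ are within $\theta$ of $1$, which concludes the proof.
\end{proof}

\section{Matching the cells}\label{app:matching}

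We prove Proposition~\ref{prop:matching}. Let $\Phi$ and $\Phi'$ be the matrices attached to $\sigma$ and $\sigma'$, and set
\[
G_{uu'}=\langle\phi_u,\phi'_{u'}\rangle,\qquad u\in U,\ u'\in U'.
\]
By (T1), the Gram matrix of any $k$ columns of $\Phi$ has norm at most $1+k\theta$. Hence, for every $u'$ and every $I\subset U$,
\begin{equation}\label{eq:bessel}
\sum_{u\in I}G_{uu'}^2\le(1+|I|\theta)(1+\theta).
\end{equation}
The same holds with the roles of $U$ and $U'$ exchanged.

Say that $u$ and $u'$ are \emph{matched} if $|G_{uu'}|\ge1-\gamma$. In this case, \eqref{eq:bessel} shows that all the other entries of $G$ in row $u$ and in column $u'$ are at most $\sqrt{3\gamma}$ in absolute value. The matching thus defines an injection $\mu$ from a subset of $U'$ to $U$. Let $W_0$ be the set of unmatched cells of $U'$. Write $G=J+H$, where $J$ keeps the matched entries and $H$ the others. Note that $\|J\|\le2$.

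There are $2Q_0$ symbols with colours outside $S$, where $Q_0\ge Q/2$. Fix an arbitrary partition of them into $Q_0$ ordered pairs. In this appendix $a=(y,\tilde y)$ denotes one of these pairs, and $x_a=\one\{X=y\}-\one\{X=\tilde y\}$. For $u\in U$, let $a(u)$ be the pair that contains $X_u$, and let $\varsigma_u=x_{a(u)}(u)\in\{-1,1\}$. The variables $a(u)$ and $\varsigma_u$ are all independent and uniform. Finally, set
\[
\zeta_{u',a}=\sum_{u\in U}H_{uu'}x_a(u),\qquad\zeta_{u'}=\max_a|\zeta_{u',a}|.
\]

\begin{lemma}\label{lem:excess}
The expectation $\E(\zeta_{u'}-1+3\gamma/4)_+$ is at most $N^{-3}$ if $u'$ is matched, and at most $\gamma/8$ if $u'\in W_0$.
\end{lemma}

\begin{proof}
We always have $\zeta_{u'}\le2N^2$. Each $\zeta_{u',a}$ is a sum of independent centred terms, of total variance at most $\|\Phi\|^2\|\phi'_{u'}\|^2/Q_0\le3\theta$.

If $u'$ is matched, the terms are bounded by $\sqrt{3\gamma}=O(\ell^{-2})$. By Bernstein's inequality, $\Prob(\zeta_{u'}>1/2)\le2Q\exp(-c\ell^2)$, which proves the first bound.

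If $u'\in W_0$, call $u$ \emph{heavy} when $|H_{uu'}|>\ell^{-6}$. By~\eqref{eq:bessel}, there are at most $2\ell^{12}$ heavy cells. By Bernstein's inequality, the other cells contribute at most $\gamma/4$ to every $|\zeta_{u',a}|$, except with probability
\[
2Q\exp\Big(-\frac{c\gamma^2}{\theta+\gamma\ell^{-6}}\Big)\le2Q\exp(-c\ell^2).
\]
If the heavy cells have distinct pairs $a(u)$, they contribute at most $1-\gamma$. The opposite event has probability $O(\ell^{24}/Q)$, and on it they contribute $O(\ell^{12})$. The expectation is therefore $O(\ell^{36}/Q)$, which is less than $\gamma/8$.
\end{proof}

For an integer $t\ge1$, let $\mathcal Z_t$ be the set of families $z=(z_a)_a$ of vectors in $\{-1,0,1\}^{U'}$ whose supports are disjoint and have total size $t$, and such that $\sum_a\|\Phi'z_a\|^2\le2t$. This set is not random. Let $\psi$ be the projection of $\mathbb R$ onto $[-K,K]$, where $K=128/\gamma$. Define
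\[
g_u(z)=(Hz_{a(u)})_u,\qquad F_t=\max_{z\in\mathcal Z_t}\sum_{u\in U}\varsigma_u\,\psi(g_u(z)).
\]

\begin{lemma}\label{lem:process}
If $t\ge|W_0|$ and $\mathcal Z_t\ne\emptyset$, then $\Prob\big(F_t\ge(1-\gamma/4)t\big)\le\exp(-c\gamma^3t)$.
\end{lemma}

\begin{proof}
For every $z\in\mathcal Z_t$,
\begin{equation}\label{eq:swap}
\sum_u\varsigma_ug_u(z)=\sum_a\sum_{u'}z_a(u')\zeta_{u',a}\le\Big(1-\frac{3\gamma}4\Big)t+\sum_{u'\in U'}\Big(\zeta_{u'}-1+\frac{3\gamma}4\Big)_+.
\end{equation}
By the contraction principle, applied conditionally on the $a(u)$, removing $\psi$ can only increase $\E F_t$. Lemma~\ref{lem:excess} then gives
\[
\E F_t\le(1-3\gamma/4)t+\gamma|W_0|/8+1/N\le(1-\gamma/2)t.
\]
For a fixed $z$, the terms $\varsigma_u\psi(g_u(z))$ are independent, centred and bounded by $K$. By (T2), their total variance is at most
\[
\frac1{Q_0}\sum_a\|Hz_a\|^2\le\frac2Q\sum_a\big(2\theta Q\|\Phi'z_a\|^2+8\|z_a\|^2\big)\le t.
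\]
We conclude by applying Theorem~\ref{th:klein} with $x=\gamma t/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matching}]
Let $X$ and $X'$ be as in the statement, and define $x'_a$ from $X'$. Let $W$ be the set of cells $u'\in U'$ that are unmatched, or for which $X_{\mu(u')}$ and $X'_{u'}$ belong to different pairs. Put $t=|W|\ge|W_0|$, and suppose that $t>t_0$. We show that $F_t\ge(1-\gamma/4)t$.

Let $z_a=x'_a\one_W$. By (T3) for $X'$, the family $z$ belongs to $\mathcal Z_t$. If $z_a(u')\ne0$, then $J_{uu'}x_a(u)=0$ for every $u$, by the definition of $W$. Using~\eqref{eq:linear}, we get
\[
\zeta_{u',a}=\langle\phi'_{u'},\Phi x_a\rangle=\langle\phi'_{u'},\Phi'x'_a\rangle,
\]
and this is within $\gamma/8$ of $z_a(u')$ by (T3). The identity in~\eqref{eq:swap} yields $\sum_u\varsigma_ug_u(z)\ge(1-\gamma/8)t$.

It remains to control the truncation. Let $\Pi_a$ be the projection on the support of $x_a$. By (T3) for both matrices, $\|\Pi_a\Phi^\top\Phi'z_a\|\le\frac32\|z_a\|$. Hence
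\[
\sum_ug_u(z)^2=\sum_a\|\Pi_aHz_a\|^2\le\Big(\frac32+2\Big)^2t\le16t.
\]
Since $|g-\psi(g)|\le g^2/K$, the truncation changes the sum by at most $16t/K=\gamma t/8$. Thus $F_t\ge(1-\gamma/4)t$.

This last event does not involve $X'$. By Lemma~\ref{lem:process} and a union bound over $t$, except with probability $N^2\exp(-ct_0\ell^{-12})$, we have $|W|\le t_0$ for all admissible $X'$ at once.

Apply this to two partitions of the symbols that have no pair in common. Outside at most $2t_0$ cells, $u'$ is matched and the symbols $X_{\mu(u')}$ and $X'_{u'}$ belong to a common pair in both partitions. They are therefore equal.
\end{proof}

\section{Broken placements}\label{app:broken}

We prove Proposition~\ref{prop:broken}. Condition on all the colours of $X$, which we may assume to satisfy (T5). The signs on $U$ remain independent and uniform. Call a placement $\omega$ \emph{broken} if it is rainbow, its cells lie in $U$, and $(\pi(\omega_1),\dots,\pi(\omega_d))$ is not the list of cells of a placement.

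\begin{lemma}\label{lem:broken}
There are at least $chN^{v-2}$ broken placements.
\end{lemma}

\begin{proof}
By (T5), each row $i$ contains $n_i\ge0.9n$ cells of $U$. Let $\beta(i)$ be a row to which $\pi$ sends the largest number of them, and let $k_i$ be the number sent elsewhere.

Let $u$ be one of these $k_i$ cells. At most $n_i/2$ cells of row $i$ are sent to the row of $\pi(u)$. So at least $n_i/2-2N/Q\ge n/3$ cells $\tilde u\in U$ of row $i$ have another image row and another colour. By (T5), each such pair occupies positions $(1,1)$ and $(1,2)$ in at least $cN^{v-3}$ rainbow placements inside $U$, and all of these are broken. This gives at least $cN^{v-2}\sum_ik_i$ broken placements. The same bound holds with $\sum_jk'_j$, where $k'_j$ is defined in the same way for the columns.

If $k_i<0.4n$, then row $i$ fills more than half of row $\beta(i)$. Hence $\beta$ is injective on these rows, and its restriction to them extends to a permutation of $[m]$. This permutation gives the row of $\pi(u)$ for all but at most $3\sum_ik_i$ cells $u\in U$. Doing the same for the columns, we obtain a relabelling that differs from $\pi$ on at most $3\sum_ik_i+3\sum_jk'_j$ cells of $U$. This number is at least $h$, and the lemma follows.
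\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:broken}]
If the colours outside $S$ are distributed at random into $d$ groups $\Gamma_1,\dots,\Gamma_d$, a broken placement satisfies $\kappa_{\omega_k}\in\Gamma_k$ for all $k$ with probability $d^{-d}$. Fix a partition for which at least this proportion of the broken placements do so. Let $U_k$ be the set of cells of $X$ with colour in $\Gamma_k$.

Let $\tau'_r$ and $M'_r$ be the arrays and matrices attached to $X'$. For $a_k\in\Gamma_k$ and $u_k\in U_k$, define
\begin{align*}
D_r(a_1,\dots,a_r,u_{r+1},\dots,u_d)={}&\tau_r(a_1,\dots,a_r,u_{r+1},\dots,u_d)\\
&-\tau'_r\big(a_1,\dots,a_r,\pi(u_{r+1}),\dots,\pi(u_d)\big).
\end{align*}
Since $X'_{\pi(u)}=X_u$, the array $D_r$ depends only on the signs in $U_1\cup\dots\cup U_r$. In particular $D_0$ is deterministic, and $\|D_0\|^2\ge chN^{v-2}$ by Lemma~\ref{lem:broken}.

For $r\ge1$, we have $D_r=B_r(\epsilon_u)_{u\in U_r}$, where $B_r$ has entries
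\[
\one\{\kappa_{u_r}=a_r\}\,D_{r-1}(a_1,\dots,a_{r-1},u_r,\dots,u_d).
\]
The matrix $B_r$ depends only on the signs in $U_1\cup\dots\cup U_{r-1}$, and $\|B_r\|_F=\|D_{r-1}\|$. It is the difference between a submatrix of $M_r$ and a reindexed submatrix of $M'_r$.

Suppose that $X$ and $X'$ are typical and have the same census. Then $D_d=0$, so there is a first index $r$ with $\|D_r\|<\|D_{r-1}\|/2$. For this index, the minimality of $r$ and (T4) give
\[
\|B_r\|_F^2\ge4^{-d}\|D_0\|^2\ge chN^{v-2},\qquad\|B_r\|^2\le4\ell^dN^{v-2}.
\]
For each fixed $r$, these two inequalities are determined by the signs in $U_1\cup\dots\cup U_{r-1}$. Given signs for which they hold, Theorem~\ref{th:hw} bounds the probability that $\|D_r\|<\|B_r\|_F/2$ by $2\exp(-ch\ell^{-d})$. Summing over the $d$ values of $r$ concludes the proof.
\end{proof}

\end{document}
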